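# Minimax-Optimal Data-aware Covariance Estimation from Compressed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance estimation when each data vector is compressed to $m$ entries before it reaches a fusion center. We give an unbiased one-pass estimator whose spectral error bound is, up to a constant, never worse than that of the data-aware estimator DACE of Chen et al. It is polynomially better when the numerical sparsity of the vectors is below the effective rank. We also prove a lower bound for all interactive protocols that send $m$ bits per vector, even when the magnitudes of all entries are disclosed for free. The two bounds match up to universal constants for $m\ge\log^4(2d)$, and up to one logarithm for every $m\ge2$.

## I. Introduction

Principal component analysis, discriminant analysis and whitening all start from a covariance matrix. In a sensor network or a distributed database, the vectors that define this matrix are stored far from where it is computed, and sending them in full may be too expensive.

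Azizyan, Krishnamurthy and Singh [3] showed that an independent random projection of each vector suffices for consistent estimation. Chen et al. [1], [2] proposed DACE, which instead samples $m$ entries of each vector with probabilities that depend on their magnitudes. Their main bound [1, Theorem 2] improves on random projections when the magnitudes are uneven. It comes without a lower bound, so it leaves open how much data-aware compression can achieve.

We answer this question. Our contributions are as follows.

- First, we give an unbiased estimator with the same message size as DACE. On every data set, its error bound implies those of [1] and [3] up to constants.
- Second, we improve the rate. Let $\varphi$ bound the ratios $\|x_i\|_1/\|x_i\|_2$, and let $r$ be the effective rank defined below. When $\varphi^2<r$, we gain a factor of order at least $(r/\varphi^2)^{1/4}$ for every $m$, and of order $(r/\varphi^2)^{1/2}$ for $m\ge r$. For $m\ge\log^4(2d)$, the expected error has no logarithmic factor.
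- Third, we prove that the new rate is optimal, even against biased and fully interactive protocols. For dense vectors, we also determine the optimal error for a budget of $m$ bits up to constants.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

The data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ are deterministic. As in [1], the target is $C=XX^T/n$. We write $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Following [1, Corollary 1], let $\mathcal X$ be the set of data matrices with
$$\|x_i\|_2\le\tau,\qquad \|x_i\|_1\le\varphi\|x_i\|_2\quad(i\in[n]),\qquad \|C\|\le\lambda .$$
Put $r=\tau^2/\lambda$. Whenever $\mathcal X$ is used, we assume
$$1\le\varphi\le\sqrt d,\qquad 1\le r\le\min\{n,d\},\qquad m<d. \tag{1}$$
If all vectors have norm $\tau$ and $\lambda=\|C\|$, then $r=\operatorname{Tr}C/\|C\|$ is the effective rank, and the condition on $r$ holds automatically.

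The rates are expressed through
$$\varepsilon(D)^2=\frac{\varphi^2\tau^2}{nm}\left[\lambda+\frac{\tau^2}{D}\Big(1+\frac{\varphi^2}{m}\Big)\right].$$
Over $\mathcal X$, the guarantee of DACE is, up to logarithmic factors,
$$\varepsilon(\varphi^2)+\frac{\tau^2}{n}+\frac{\varphi^2\tau^2}{nm}.$$
We show that the optimal rate is $\min\{\lambda,\varepsilon_\star\}$, where
$$\varepsilon_\star=\varepsilon(D_\star),\qquad D_\star=\max\{\varphi^2,\ \varphi\sqrt r,\ m\}. \tag{2}$$

Optimality refers to the following model. In an *$m$-bit protocol*, each vector has its own encoder, and all parties share unlimited random coins. The encoders write bits on a public board, over any number of rounds. The board and the coins determine who writes next and when the protocol stops. Each encoder writes at most $m$ bits in total. The center computes its estimate from the board and the coins.

The protocol has *free magnitudes* if all the numbers $|x_{ki}|$ are announced to everyone at no cost. Any scheme that chooses $m$ entries according to their magnitudes and sends their exact values is such a protocol, because only $m$ signs remain to be sent. This includes DACE, uniform sampling, top-$m$ selection and our algorithm.

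### B. Related Work

Earlier work falls into three groups.

- *Data-oblivious compression.* Independent random projections (Gauss-Inverse) are analyzed in [3], with lower bounds for that measurement model. Uniform sampling after a Hadamard transform is studied in [4]. Neither exploits a small $\varphi$. Results on randomly missing entries [5] and entrywise quantization [6] concern i.i.d. data under distributional assumptions.
- *Data-aware sampling.* The closest work is [1], [2], from which we take the mixed $\ell_1/\ell_2$ probabilities. Keeping the largest entries and sampling the rest was used by Gupta and Sidford [7] for eigenvector computation and regression. Multiplying two independent compressions to remove bias is standard (see, e.g., [6]), as is stratified sampling [8]. Our contribution is the spectral rate that their combination attains.
- *Communication lower bounds.* Barnes, Han and Özgür [9] bound the Fisher information of $m$ bits by $O(m)$ for sub-Gaussian scores and $O(m^2)$ for sub-exponential scores. They apply this to diagonal Gaussian covariances. Our Lemma 3 is an instance of their argument. We pass to an error bound through a log-Sobolev inequality [10] and a small-ball Fano inequality [11], as Keskin et al. [12] do for quantum tomography. The new part here is a family of hard data sets that respects all three constraints of $\mathcal X$. The bounds in [13] concern a different model, in which the coordinates are split among the sites.

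## III. Our Proposal

### A. Method and Algorithm

For $m\ge2$, put $q=\lfloor(m+1)/3\rfloor$ and $h=m-2q$. Then $q\ge m/4$ and $h+1\ge m/3$.

**Algorithm 1.** Steps 1–4 are run independently for each vector $x=x_i$.

1. Write $x=u+y$, where $u$ keeps the $h$ entries of largest magnitude, with ties broken by index. If $y=0$, send $u$, set $z_i=z_i'=x$, and skip Steps 2–4.
2. Set $p_k=\dfrac{|y_k|}{2\|y\|_1}+\dfrac{y_k^2}{2\|y\|_2^2}$. Divide $[0,q)$ into consecutive intervals $I_k$ of lengths $qp_k$.
3. For each $j\in[q]$, draw an independent uniform point of $[j-1,j)$, and let $k_j$ index the interval containing it. Define
$$z_i=u+\sum_{j=1}^q\frac{y_{k_j}}{qp_{k_j}}e_{k_j}.$$
Repeat this step independently to define $z_i'$.
4. Send the $h+2q=m$ selected entries, their indices, $\|y\|_1$ and $\|y\|_2^2$.
5. The center reconstructs all $z_i,z_i'$ and returns
$$\widehat C=\frac1{2n}\sum_{i=1}^n\big(z_iz_i'^T+z_i'z_i^T\big).$$

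The algorithm does not need to know $\tau$, $\varphi$ or $\lambda$.

### B. Primary Provable Results

The noise depends only on the residuals $y_i$ from Step 1. Define
$$\kappa_i=\frac{8\|y_i\|_1^2}{m},\qquad \Lambda_i=\frac8m\operatorname{diag}\Big(\min\big\{\|y_i\|_1|y_{ki}|,\ \|y_i\|_2^2\big\}\Big)_{k\in[d]}.$$

**Theorem 1.** For every $X$ and $2\le m<d$, we have $\mathbb E\widehat C=C$. With probability at least $1-\delta$,
$$\|\widehat C-C\|\le\frac{2R}3\log\frac{2d}\delta+\sqrt{2\sigma^2\log\frac{2d}\delta},$$
where
$$R=\max_i\frac{6\|x_i\|_2\sqrt{\kappa_i}+8\kappa_i}{n},\qquad \sigma^2=\frac1{n^2}\Big\|\sum_{i=1}^n\big[\kappa_ix_ix_i^T+(\|x_i\|_2^2+\kappa_i)\Lambda_i\big]\Big\|.$$

**Remark 1.** The crude estimates $\kappa_i\le8\|x_i\|_1^2/m$ and $\|\Lambda_i\|\le8\|x_i\|_2^2/m$ give
$$nR\lesssim\max_i\Big(\|x_i\|_2^2+\frac{\|x_i\|_1^2}m\Big),$$
$$n^2\sigma^2\lesssim\Big\|\sum_i\frac{\|x_i\|_1^2}{m}x_ix_i^T\Big\|+\sum_i\Big(\frac{\|x_i\|_2^4}m+\frac{\|x_i\|_1^2\|x_i\|_2^2}{m^2}\Big).$$
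Up to constants, these are at most the corresponding quantities in [1, Theorem 2], for every value of its mixing parameter $\alpha$. The extra squared logarithm in its range term is absent. Substituting $\|x_i\|_1^2\le d\|x_i\|_2^2$ also recovers the spectral upper bound of [3].

**Theorem 2.** For $m\ge2$ and every $X\in\mathcal X$,
$$\mathbb E\|\widehat C-C\|\lesssim\gamma\Big(\varepsilon_\star+\frac{\varphi^2\tau^2}{nm}\Big),\qquad \gamma=\min\Big\{\log(2d),\ 1+\frac{\log^4(2d)}m\Big\}.$$

**Remark 2.** If $\varphi^2\ge r$, then $\varepsilon_\star\asymp\varepsilon(\varphi^2)$, and the gain in the leading term is logarithmic. If $\varphi^2<r$, then (2) gives
$$\varepsilon_\star\lesssim(\varphi^2/r)^{1/4}\,\varepsilon(\varphi^2)$$
for every $m$. The exponent becomes $1/2$ when $m\ge r$. Table I shows the case of constant $\varphi$.

**Table I.** Leading error terms for $\varphi=O(1)$, in units of $\tau^2/\sqrt n$ and without logarithms.

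| Budget | Gauss-Inverse [3] | DACE [1] | Algorithm 1 |
|---|---|---|---|
| $m\le\sqrt r$ | $\sqrt d/m$ | $m^{-1/2}$ | $r^{-1/4}m^{-1/2}$ |
| $\sqrt r\le m\le r$ | $\sqrt d/m$ | $m^{-1/2}$ | $m^{-1}$ |
| $m\ge r$ | $\sqrt{d/(rm)}$ | $m^{-1/2}$ | $(rm)^{-1/2}$ |

A sharper analysis of DACE alone could not give this rate.

**Proposition 1.** Let $r\ge64$ be a power of four that divides $n$. Let $d=2r$, $m=r$, $\varphi=2$ and $\tau=1$. There is an $X\in\mathcal X$ on which the DACE estimate $C_e$ satisfies, for every $\alpha$,
$$(\mathbb E\|C_e-C\|^2)^{1/2}\gtrsim r^{1/4}\varepsilon_\star .$$
On the same data, $(\mathbb E\|\widehat C-C\|^2)^{1/2}\lesssim\varepsilon_\star\log r$.

### C. Computational Complexity

Step 1 is a linear-time selection. The points in Step 3 are generated in increasing order, so one sweep locates all of them. Apart from initializing the output matrix, the total time is $O(nd+nm^2)$, against $O(nd+nm\log d+nm^2)$ in [1]. Both methods load each vector once and communicate $O(nm)$ numbers.

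### D. Analysis on Optimality

**Theorem 3.** There are universal constants $K,c>0$ with the following property. Assume (1), $\varphi\ge2$, $n\ge K$ and $1\le m\le d/K$. For every $m$-bit protocol, even with free magnitudes, there is an $X\in\mathcal X$ on which its output $\widetilde C$ satisfies
$$\mathbb P\big(\|\widetilde C-C\|\ge c\min\{\lambda,\varepsilon_\star\}\big)\ge\tfrac23 .$$

Let $\mathfrak M_{\rm bit}$ be the infimum of $\sup_{X\in\mathcal X}\mathbb E\|\widetilde C-C\|$ over $m$-bit protocols. Let $\mathfrak M_{\rm mag}$ be the same infimum with free magnitudes.

**Corollary 1.** Under the assumptions of Theorem 3, with $m\ge2$:

(a) We have $\min\{\lambda,\varepsilon_\star\}\lesssim\mathfrak M_{\rm mag}\lesssim\gamma\min\{\lambda,\varepsilon_\star\}$. In particular,
$$\mathfrak M_{\rm mag}\asymp\min\{\lambda,\varepsilon_\star\}\qquad\text{for } m\ge\log^4(2d).$$
The upper bound is attained by Algorithm 1 if $\varepsilon_\star\le\lambda$, and by the zero matrix otherwise.

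(b) If $\varphi=\sqrt d$, then, with no logarithmic condition on $m$,
$$\mathfrak M_{\rm bit}\asymp\mathfrak M_{\rm mag}\asymp\min\Big\{\lambda,\ \tau\sqrt{\frac{d\lambda}{nm}}+\frac{\tau^2}m\sqrt{\frac dn}\Big\}.$$

**Remark 3.** On $\mathcal X$, Lemma 1 below gives $\|z_i\|_2,\|z_i'\|_2\le9\tau\sqrt d$. Also $\varepsilon_\star\ge\tau^2/(d\sqrt n)$. Rounding the nonzero entries of $z_i,z_i'$ to multiples of $\tau/(d^2\sqrt n)$ therefore changes $\widehat C$ by $O(\varepsilon_\star)$, and the rounded vectors take $O(m\log(nd))$ bits. Hence, for every $\varphi\ge2$, the risk $\mathfrak M_{\rm bit}$ is determined up to polylogarithmic factors once the budget exceeds a constant times $\log(nd)$.

## IV. Conclusion

The optimal rate for data-aware compression is obtained from the rate of DACE by replacing $\varphi^2$ with $\max\{\varphi^2,\varphi\sqrt r,m\}$ in one denominator. A one-pass unbiased sampler attains it. Logarithmic gaps remain for $\varphi<\sqrt d$, when $m<\log^4(2d)$ or when magnitudes must be paid for. As in [1], the budget applies to each vector separately. Our lower bound does not cover schemes that pool vectors or move budget between them.

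## Appendix A. Preliminaries

We use two matrix concentration inequalities. Let $Y=\sum_jY_j$ be a sum of independent centered $p\times d$ matrices with $\|Y_j\|\le R_Y$. Put
$$\sigma_Y^2=\max\{\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\},\qquad v_Y^2=\sup_{\|M\|_F=1}\mathbb E\langle M,Y\rangle^2 .$$

**Theorem A** ([14, Theorem 6.1.1]). For $s\ge0$,
$$\mathbb P(\|Y\|\ge s)\le(p+d)\exp\Big(\frac{-s^2/2}{\sigma_Y^2+R_Ys/3}\Big).$$

**Theorem B** (Brailovskaya and van Handel [15, Section 2.3.2], building on [16]). With $\ell=\log(p+d)$ and a universal constant $c_1$,
$$\mathbb E\|Y\|\le2\sigma_Y+c_1\big(v_Y^{1/2}\sigma_Y^{1/2}\ell^{3/4}+R_Y^{1/3}\sigma_Y^{2/3}\ell^{2/3}+R_Y\ell\big).$$

This is their sharp concentration theorem applied to the self-adjoint dilation of $Y$, with the norm of the free model bounded by $2\sigma_Y$. By Young's inequality,
$$\mathbb E\|Y\|\lesssim\sigma_Y+(v_Y+R_Y)\log^2(p+d). \tag{3}$$

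We also use four standard facts [17], [18].

- **(F1)** A $p\times p'$ matrix with independent centered entries bounded by $2$ has expected norm $\lesssim\sqrt p+\sqrt{p'}$.
- **(F2)** The unit sphere of $\mathbb R^p$ has a $\delta$-net of size at most $(1+2/\delta)^p$.
- **(F3)** If $\Theta\sim\mathcal N(0,t^2I)$ and $f_1,\dots,f_M$ are $L$-Lipschitz, then $\mathbb E\max_jf_j(\Theta)\le\max_j\mathbb Ef_j(\Theta)+tL\sqrt{2\log M}$.
- **(F4)** For the same $\Theta$ and smooth bounded $f>0$, we have $\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\frac{t^2}2\mathbb E[\|\nabla f\|_2^2/f]$.

The next two lemmas describe the sampling noise $\xi_i=z_i-x_i$. Write $\Xi=[\xi_1,\dots,\xi_n]$ and $Z=X+\Xi$, and define $\xi_i'$, $\Xi'$, $Z'$ likewise.

**Lemma 1.** The vector $\xi_i$ is a sum of $q$ independent centered vectors $\zeta_{ij}$ with $\|\zeta_{ij}\|_2\le16\|y_i\|_1/m$. Moreover,
$$\mathbb E\xi_i\xi_i^T\preceq\Lambda_i,\qquad \operatorname{Tr}\Lambda_i\le\kappa_i,\qquad \|\xi_i\|_2^2\le8\kappa_i .$$
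If $X\in\mathcal X$, then with $\kappa=8\varphi^2\tau^2/m$ and $\mu=3\kappa/D_\star$,
$$\kappa_i\le\kappa,\qquad \|\Lambda_i\|\le\frac{3\kappa}m,\qquad \Big\|\sum_i\Lambda_i\Big\|\le n\mu. \tag{4}$$

**Lemma 2.** Let $X\in\mathcal X$, and let $W$ be a fixed $p\times n$ matrix with largest column norm $\omega$. Then
$$\mathbb E\|W\Xi^T\|\lesssim\Big(1+\frac{\log^2(p+d)}{\sqrt m}\Big)\sqrt\kappa\,\|W\|+\omega\sqrt{n\mu}.$$

In this notation,
$$\varepsilon_\star^2\asymp\frac{\kappa\lambda+(\tau^2+\kappa)\mu}{n}. \tag{5}$$

## Appendix B. Theoretical Proofs

### A. Proof of Lemma 1

Drop the index $i$, assume $y\ne0$, and work on the support of $y$. Let $\eta_j=y_{k_j}e_{k_j}/(qp_{k_j})$. Since $\sum_j\mathbb P(k_j=k)=qp_k$,
$$\sum_j\mathbb E\eta_j=y,\qquad \sum_j\mathbb E\eta_j\eta_j^T=\operatorname{diag}\Big(\frac{y_k^2}{qp_k}\Big).$$
Thus $\xi=\sum_j\zeta_j$ with $\zeta_j=\eta_j-\mathbb E\eta_j$. We have $|y_k|/p_k\le2\|y\|_1$, $y_k^2/p_k\le2\|y\|_2^2$ and $q\ge m/4$. These give the bounds on $\|\zeta_j\|_2$ and $\mathbb E\xi\xi^T$. The trace bound follows from the definition of $\Lambda$.

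Let $N_k=\#\{j:k_j=k\}$, so that $\xi_k=(N_k-qp_k)y_k/(qp_k)$. All but at most two of the intervals $[j-1,j)$ are contained in $I_k$ or disjoint from it. Hence $|N_k-qp_k|\le2$. Also $\sum_k|N_k-qp_k|\le2q$. Therefore
$$\|\xi\|_2^2\le4q\,(2\|y\|_1/q)^2\le64\|y\|_1^2/m .$$

Now let $X\in\mathcal X$. Then $\|y_i\|_1\le\varphi\tau$, so $\kappa_i\le\kappa$. Since the $h$ largest entries were removed, $\|y_i\|_\infty\le\varphi\tau/(h+1)$. Thus $\|y_i\|_2^2\le\min\{\tau^2,3\varphi^2\tau^2/m\}$, which gives
$$\|\Lambda_i\|\le\min\{\kappa/\varphi^2,\ 3\kappa/m\}.$$
By Cauchy–Schwarz, for each $k$,
$$\frac1n\sum_i(\Lambda_i)_{kk}\le\frac{8\varphi\tau}m\cdot\frac1n\sum_i|x_{ki}|\le\frac{8\varphi\tau}m\sqrt{C_{kk}}\le\frac\kappa{\varphi\sqrt r}.$$
The last two displays prove (4). ∎

### B. Proof of Lemma 2

Apply (3) to $Y=W\Xi^T=\sum_{i,j}w_i\zeta_{ij}^T$, where $w_i$ are the columns of $W$. By Lemma 1,
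$$\mathbb EYY^T\preceq\kappa WW^T,\qquad \mathbb EY^TY\preceq\omega^2\sum_i\Lambda_i .$$
So $\sigma_Y\le\sqrt\kappa\|W\|+\omega\sqrt{n\mu}$. For $\|M\|_F=1$,
$$\mathbb E\langle M,Y\rangle^2=\sum_i\mathbb E\langle M^Tw_i,\xi_i\rangle^2\le\frac{3\kappa}m\|M^TW\|_F^2\le\frac{3\kappa}m\|W\|^2 .$$
Finally, we may take $R_Y=16\omega\varphi\tau/m$, and $\omega\le\|W\|$. Hence $v_Y+R_Y\lesssim\|W\|\sqrt{\kappa/m}$. ∎

### C. Proof of Theorem 1

The matrices
$$Y_i=z_iz_i'^T-x_ix_i^T=x_i\xi_i'^T+\xi_ix_i^T+\xi_i\xi_i'^T$$
are independent and centered. The error $\widehat C-C$ is the symmetric part of $n^{-1}\sum_iY_i$. This proves unbiasedness and shows that $\|\widehat C-C\|\le\|n^{-1}\sum_iY_i\|$.

By Lemma 1, $\|Y_i\|\le2\|x_i\|_2\sqrt{8\kappa_i}+8\kappa_i\le nR$. Let $\Gamma_i=\mathbb E\xi_i\xi_i^T$. Each cross term of $Y_iY_i^T$ or $Y_i^TY_i$ is linear in $\xi_i$ or in $\xi_i'$, so it has mean zero. Hence
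$$\mathbb EY_iY_i^T=\mathbb EY_i^TY_i=(\operatorname{Tr}\Gamma_i)x_ix_i^T+(\|x_i\|_2^2+\operatorname{Tr}\Gamma_i)\Gamma_i .$$
By Lemma 1, this is $\preceq\kappa_ix_ix_i^T+(\|x_i\|_2^2+\kappa_i)\Lambda_i$. Applying Theorem A and solving for $s$ gives the claim. ∎

### D. Proof of Theorem 2

*The factor $\log(2d)$.* By (4) and (5), $\sigma\lesssim\varepsilon_\star$. Since $\tau^2\le n\lambda$,
$$R\lesssim\frac{\tau\sqrt\kappa+\kappa}n\lesssim\varepsilon_\star+\frac\kappa n .$$
Integrating the tail bound of Theorem 1 gives
$$(\mathbb E\|\widehat C-C\|^2)^{1/2}\lesssim\log(2d)\,(\varepsilon_\star+\kappa/n). \tag{6}$$

*The factor $1+\log^4(2d)/m$.* Put $\gamma_0=1+\log^2(2d)/\sqrt m$. We first claim that
$$\mathbb E\|\Xi\|\lesssim\gamma_0\sqrt\kappa+\sqrt{n\mu}. \tag{7}$$
Apply Lemma 2 with $W=I_n$. If $n\le d^2$, then $\log(n+d)\le2\log(2d)$, and (7) follows. If $n>d^2$, then $D_\star\le d$ gives
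$$n\mu\ge\kappa\sqrt n\gtrsim\kappa\log^4(n+d),$$
and (7) follows again.

Now write $ZZ'^T-XX^T=Z\Xi'^T+\Xi X^T$. The matrix $Z$ is independent of $\Xi'$, and its columns have norm at most $\tau+\sqrt{8\kappa}$. Apply Lemma 2 to the first term conditionally on $Z$, and to the transpose of the second term. Using $\|X\|\le\sqrt{n\lambda}$ and then (7), we obtain
$$\begin{aligned}
n\,\mathbb E\|\widehat C-C\|&\lesssim\gamma_0\sqrt\kappa\,\big(\sqrt{n\lambda}+\mathbb E\|\Xi\|\big)+(\tau+\sqrt\kappa)\sqrt{n\mu}\\
&\lesssim\gamma_0\,n\varepsilon_\star+\gamma_0^2\kappa .
\end{aligned}$$
Since $\gamma_0\le\gamma_0^2\lesssim1+\log^4(2d)/m$, the proof is complete. ∎

### E. Proof of Proposition 1

Let $s=\sqrt r$ and $x_i=\frac12(e_{j(i)},\,H_i/s,\,0)$. Here $j(i)$ cycles through $[r]$, and $H_i$ cycles through the rows of an $s\times s$ Hadamard matrix. Then $\|x_i\|_1=1$ and $\frac12\le\|x_i\|_2\le1$. The two nonzero diagonal blocks of $C$ both equal $I/(4r)$, so $\|C\|\le1/r$ and $X\in\mathcal X$.

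Fix a coordinate $l$ of the second block and let $j=j(i)$. DACE draws $m$ indices with replacement, with probabilities
$$p_k=\alpha\frac{|x_{ki}|}{\|x_i\|_1}+(1-\alpha)\frac{x_{ki}^2}{\|x_i\|_2^2}.$$
In particular, $p_l\le1/s$. If $N_j,N_l$ are the resulting counts, vector $i$ contributes
$$\frac{x_{ji}x_{li}N_jN_l}{m(m-1)p_jp_l}$$
to $n(C_e)_{jl}$. By the factorial moments of the multinomial distribution, this has variance
$$\frac{x_{ji}^2x_{li}^2}{m(m-1)}\Big[\frac{1+(m-2)(p_j+p_l)}{p_jp_l}-(4m-6)\Big]\ge\frac{1/p_l-4}{16rm}\gtrsim\frac1{m\sqrt r}.$$
Summing over the vectors gives
$$\mathbb E\|C_e-C\|^2\ge\mathbb E\|(C_e-C)e_l\|_2^2\gtrsim\frac1{nm\sqrt r}.$$
Here $\varepsilon_\star^2\asymp1/(nmr)$, which proves the first claim. The second follows from (6), since $\kappa/n\lesssim\varepsilon_\star$. ∎

### F. Proof of Theorem 3

Rescale so that $\tau=1$ and $\lambda=1/r$. Put $K_0=10^6$ and $K=2K_0$. We construct random data with fixed magnitudes, in which one off-diagonal block of $C$ encodes a Gaussian matrix $\Theta$.

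**Step 1: the construction.** Let $D=\max\{K_0m,\lceil D_\star/4\rceil\}$. Then $D\asymp D_\star$ and $D\le d/2$. We use two choices of integers $g$ and $k$.

- *Case 1:* $k=1$ and $g=\max\{1,\lfloor r/K_0\rfloor\}$.
- *Case 2, used only if $m<\varphi^2$:* $g=1$ and $k=\max\{1,\lfloor k_\star/K_0\rfloor\}$, where $k_\star=\varphi^2r/D_\star=\min\{r,\varphi\sqrt r\}$.

Let $\rho_a=\sqrt{\lambda g}$ and $\rho_b=\varphi/D$. In both cases $gk\le\min\{n,d\}/K_0$, and
$$\rho_a^2k\le1,\quad \rho_ak\le\varphi,\quad \rho_b^2D\le4,\quad \rho_b^2\le16\lambda,\quad \frac{\rho_b^2D}{gk}\lesssim\lambda. \tag{8}$$
The last inequality uses $g\asymp r$ in Case 1 and $k\asymp\varphi^2r/D$ in Case 2. Set
$$n_0=\lfloor n/g\rfloor,\qquad N=gkD,\qquad t^2=\frac1{200}\min\Big\{\frac1k,\ \frac N{nm\min\{m,k\}}\Big\}.$$

Draw $\Theta=[\Theta_1,\dots,\Theta_g]$ with independent $\mathcal N(0,t^2)$ entries, where each $\Theta_j$ is $D\times k$. Form $g$ disjoint groups of $n_0$ indices. Given $\Theta$, draw independent pairs $(a_i,b_i)$ as follows. For $i$ in group $j$, the vector $a_i$ is uniform on $\{\pm1\}^k$. Given $a_i$, the vector $b_i\in\{\pm1\}^D$ has independent entries and mean $\tanh(\Theta_ja_i)$, where $\tanh$ acts entrywise. Put
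$$x_i=\big(\tfrac15e_{\iota(i)},\ \ c_0\rho_a\,e_j\otimes a_i,\ \ c_0\rho_b\,b_i,\ \ 0\big).$$
Here $\iota(i)$ cycles through $\lceil r/4\rceil$ coordinates, and $c_0\le1/20$ is a universal constant fixed in Step 2. Indices outside the groups receive only the first block. The blocks fit, since $\lceil r/4\rceil+gk+D\le d$.

All magnitudes are deterministic, so announcing them reveals nothing. Until Step 5 we fix the coins of the protocol, and we denote the final board by $\Pi$.

**Step 2: $X\in\mathcal X$ with probability at least $5/6$.** By (8) and $\varphi\ge2$,
$$\|x_i\|_2^2\le\tfrac1{25}+5c_0^2\le1,\qquad \|x_i\|_1\le\tfrac15+2c_0\varphi\le\tfrac\varphi5\le\varphi\|x_i\|_2 .$$
The first block of $X$ has squared norm at most $(4n/r+1)/25\le n\lambda/5$. It therefore suffices to bound the norm of the remaining blocks by $\sqrt{n\lambda}/2$.

Let $A$ and $B$ have columns $e_j\otimes a_i$ and $b_i$, respectively. Then $\mathbb E\|A\|\lesssim\sqrt{n/g}$. Indeed, $\|A\|=\sqrt{n_0}$ in Case 1, and (F1) applies in Case 2. Let $F=\tanh(\Theta A)$. Applying (F1) conditionally on $(\Theta,A)$ gives $\mathbb E\|B-F\|\lesssim\sqrt n+\sqrt D$.

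To bound $F$, condition on $A$, which is independent of $\Theta$. The rows of $F$ are independent and centered, and they have norm at most $\sqrt n$. So $\mathbb E\|F^Tw\|_2\le\sqrt n$ for each unit vector $w\in\mathbb R^D$. The map $\Theta\mapsto\|F^Tw\|_2$ is $\|A\|$-Lipschitz in the Frobenius norm. Applying (F3) over a $\frac12$-net from (F2) gives
$$\mathbb E[\|F\|\mid A]\lesssim\sqrt n+t\|A\|\sqrt D .$$
Using (8), $t^2\le1/k$ and $n\lambda\ge1$, we obtain
$$\rho_a\mathbb E\|A\|+\rho_b\mathbb E\|B\|\lesssim\sqrt{n\lambda}+\rho_b\big(\sqrt n+\sqrt D+t\sqrt{nD/g}\big)\lesssim\sqrt{n\lambda}.$$
For a small enough universal $c_0$, Markov's inequality proves the claim.

**Step 3: the board carries little information.**

**Lemma 3.** For every $\Theta$,
$$J(\Theta):=\mathbb E_\Theta\|\nabla_\Theta\log\mathbb P_\Theta(\Pi)\|_F^2\le13\,nm\min\{m,k\}.$$

*Proof.* For $i$ in group $j$, the score of $(a_i,b_i)$ is the centered matrix
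$$S_i=(b_i-\tanh(\Theta_ja_i))\,a_i^T,$$
placed in block $j$. The score of $\Pi$ is $\sum_i\mathbb E[S_i\mid\Pi]$.

The inputs that produce a given board form a product set. Thus the pairs remain independent given $\Pi$. For $i\ne i'$, it follows that
$$\mathbb E\big\langle\mathbb E[S_i\mid\Pi],\mathbb E[S_{i'}\mid\Pi]\big\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0 .$$
By Jensen's inequality,
$$J(\Theta)\le\sum_i\mathbb E\big\|\mathbb E[S_i\mid\Pi,(x_{i'})_{i'\ne i}]\big\|_F^2. \tag{9}$$
Once the other vectors are fixed, the board is determined by the bits of encoder $i$. Its possible strings are prefix-free and have length at most $m$. So they divide the values of $(a_i,b_i)$ into at most $2^m$ cells.

Let $M\in\mathbb R^{D\times k}$ have $\|M\|_F=1$. Hoeffding's lemma, applied conditionally on $a_i$, gives
$$\mathbb Ee^{s\langle M,S_i\rangle}\le\mathbb Ee^{s^2\|Ma_i\|_2^2/2}\le e^{s^2k/2}.$$
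For $s=1/\sqrt2$ there is a second bound. Let $G$ be a standard Gaussian vector, and let $\nu_l$ be the singular values of $M$. Since $\sum_l\nu_l^2=1$,
$$\mathbb Ee^{s^2\|Ma_i\|_2^2/2}=\mathbb Ee^{s\langle M^TG,a_i\rangle}\le\mathbb Ee^{s^2\|M^TG\|_2^2/2}=\prod_l(1-\nu_l^2/2)^{-1/2}\le\sqrt2 .$$

For a cell $E$ of probability $P$, Jensen's inequality gives
$$\exp\big(s\,\mathbb E[\langle M,S_i\rangle\mid E]\big)\le\mathbb Ee^{s\langle M,S_i\rangle}/P .$$
Optimize $s$ in the first bound, use $s=1/\sqrt2$ in the second, and take the supremum over $M$. This yields
$$\|\mathbb E[S_i\mid E]\|_F^2\le\min\big\{2k\log(1/P),\ 2\log^2(\sqrt2/P)\big\}.$$

Now let $P$ be the probability of the cell that contains the random pair. Then $\mathbb P(P\le2^{-m}e^{-w})\le e^{-w}$ for $w\ge0$. Hence the two terms in the minimum have means at most
$$2k(m\log2+1)\le4km\qquad\text{and}\qquad 2\big((m+\tfrac12)\log2+\sqrt2\big)^2\le13m^2 .$$
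Substituting into (9) proves the lemma. ∎

Apply (F4) to $f(\Theta)=\mathbb P_\Theta(\Pi=\pi)$ and sum over the finitely many attainable boards $\pi$. The left sides add up to the mutual information, so
$$I(\Theta;\Pi)\le\frac{t^2}2\,\mathbb EJ(\Theta)\le\frac{13}{400}N. \tag{10}$$

For a standard Gaussian $G\in\mathbb R^N$ and any fixed $w$,
$$\mathbb P\big(\|G-w\|_2\le\sqrt N/5\big)\le e^{12N/25}\,\mathbb Ee^{-12\|G-w\|_2^2}\le e^{12N/25}5^{-N}\le e^{-N}.$$
Let $\widehat T$ be any function of $\Pi$. If $\Theta$ and $\Pi$ were independent, the event $\|\widehat T-\Theta\|_F\le t\sqrt N/5$ would have probability at most $e^{-N}$. Apply the data-processing inequality for relative entropy to the indicator of this event. With (10) and $N\ge K_0$, we get
$$\mathbb P\big(\|\widehat T-\Theta\|_F\le t\sqrt N/5\big)\le\frac{I(\Theta;\Pi)+\log2}N\le0.04. \tag{11}$$

**Step 4: a block of $C$ approximates $\Theta$.** Let $T=[T_1,\dots,T_g]$, where $T_j$ is the average of $b_ia_i^T$ over group $j$. One off-diagonal block of $C$ equals $c_0^2\rho_a\rho_b(n_0/n)\,T$.

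Let $\theta$ be a row of some $\Theta_j$, and put $U=\langle\theta,a\rangle$ with $a$ uniform on $\{\pm1\}^k$. Given $\Theta$, the corresponding row of $T-\Theta$ has mean $\mathbb E_a[(\tanh U-U)a]$. Bessel's inequality and $|\tanh U-U|\le|U|^3/3$ bound the squared norm of this mean by
$$\mathbb E_aU^6/9\le\tfrac53\|\theta\|_2^6 .$$
Moreover, $\mathbb E\|\theta\|_2^6\le15k^3t^6$, and each entry of $T$ has conditional variance at most $1/n_0$. Summing over the $gD$ rows gives
$$\mathbb E\|T-\Theta\|_F^2\le\Big(25(kt^2)^2+\frac1{n_0t^2}\Big)t^2N .$$
We have $kt^2\le1/200$. Since $n_0\ge n/(2g)$, we also have
$$n_0t^2\ge\frac1{400}\min\Big\{\frac n{gk},\frac Dm\Big\}\ge\frac{K_0}{400}=2500 .$$
By Markov's inequality,
$$\mathbb P\big(\|T-\Theta\|_F>t\sqrt N/10\big)\le100\Big(\frac1{1600}+\frac1{2500}\Big)<0.11. \tag{12}$$

**Step 5: the error bound.** Let $\widehat T$ be the corresponding block of $\widetilde C$, divided by $c_0^2\rho_a\rho_bn_0/n$. By Step 2, (11) and (12), with probability at least $2/3$ we have both $X\in\mathcal X$ and $\|\widehat T-T\|_F\ge t\sqrt N/10$. The matrix $\widehat T-T$ has rank at most $\min\{gk,D\}$. On this event, therefore,
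$$\|\widetilde C-C\|^2\gtrsim\frac{\lambda\varphi^2}{gD^2}\max\{gk,D\}\,t^2=:L .$$
This holds for every fixing of the coins. By averaging, there is a fixed $X\in\mathcal X$ on which it holds with probability at least $2/3$ over the coins. It remains to evaluate $L$.

In Case 1, $g\asymp r$ and $k=1$, so
$$L\asymp\frac{\lambda^2\varphi^2\max\{r,D\}}{D^2}\min\Big\{1,\frac{rD}{nm}\Big\}.$$
The second entry of the minimum gives the value $\frac{\varphi^2}{nm}\max\{\lambda,1/D\}$. If $D_\star=m$, then $rD/(nm)\lesssim1$, so $L$ has this order. Otherwise $D_\star\in\{\varphi^2,\varphi\sqrt r\}$. Then $\varphi^2\max\{r,D\}\gtrsim D^2$, so the first entry gives a value $\gtrsim\lambda^2$. In either situation,
$$L\gtrsim\min\Big\{\lambda^2,\ \frac{\varphi^2}{nm}\Big(\lambda+\frac1{D_\star}\Big)\Big\}. \tag{13}$$
If $m\ge\varphi^2$, the right side has order $\min\{\lambda^2,\varepsilon_\star^2\}$, and we are done.

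If $m<\varphi^2$, Case 2 is also available. There $g=1$ and $k\asymp\varphi^2r/D$, so
$$L\gtrsim\frac{\lambda\varphi^2}D\min\Big\{\frac1k,\frac{kD}{nm^2}\Big\}\asymp\min\Big\{\lambda^2,\ \frac{\varphi^4}{nm^2D_\star}\Big\}. \tag{14}$$
The larger of the bounds (13) and (14) is $\gtrsim\min\{\lambda^2,\varepsilon_\star^2\}$. This proves Theorem 3. ∎

### G. Proof of Corollary 1

The lower bounds follow from Theorem 3 and $\mathfrak M_{\rm bit}\ge\mathfrak M_{\rm mag}$. If $\varepsilon_\star>\lambda$, the zero matrix gives the upper bounds. Otherwise,
$$\frac{\varphi^2\tau^2}{nm}\le\frac{\varepsilon_\star^2}\lambda\le\varepsilon_\star, \tag{15}$$
and (a) follows from Theorem 2.

For (b), take $\tau=1$. Here $D_\star=d$, so
$$\varepsilon_\star\asymp\sqrt{\frac{d\lambda}{nm}}+\frac1m\sqrt{\frac dn}.$$
We replace entry sampling by the one-bit Gaussian measurements of [19]. Extend $x_i$ to the unit vector $\bar x_i=(x_i,\sqrt{1-\|x_i\|_2^2})$. For a shared standard Gaussian vector $G\in\mathbb R^{d+1}$, the encoder sends $\operatorname{sign}\langle G,\bar x_i\rangle$. The center forms $V$, the first $d$ coordinates of $\sqrt{\pi/2}\,\operatorname{sign}(\langle G,\bar x_i\rangle)\,G$. Then $\mathbb EV=x_i$, and for every $w\in\mathbb R^d$,
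$$|\langle V,w\rangle|=\sqrt{\pi/2}\,|\langle G,(w,0)\rangle| .$$

Let $z_i$ and $z_i'$ each average $\lfloor m/2\rfloor$ independent copies of $V$, with fresh Gaussian vectors throughout. Define $\widehat C$, $\Xi$, $\Xi'$ and $Z$ as before. Every unit-direction marginal of $\xi_i$ is centered and sub-Gaussian with variance proxy $O(1/m)$. So for a fixed $p\times n$ matrix $W$ and unit vectors $w,w'$, the variable $w^TW\Xi^Tw'$ is sub-Gaussian with variance proxy $O(\|W\|^2/m)$. Taking the maximum over two $\frac14$-nets from (F2) gives
$$\mathbb E\|W\Xi^T\|\lesssim\|W\|\sqrt{(p+d)/m}.$$
Apply this with $W=I_n$, with $W=X$, and conditionally with $W=Z$ and noise $\Xi'$. The decomposition used for Theorem 2 then gives
$$\mathbb E\|\widehat C-C\|\lesssim\frac1n\sqrt{\frac dm}\Big(\sqrt{n\lambda}+\sqrt{\frac{n+d}m}\Big)\lesssim\varepsilon_\star+\frac d{nm}.$$
By (15), the last term is at most $\varepsilon_\star$. ∎
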